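\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\rm(\roman*)},nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tran}{^{\mathsf T}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\spn}{span}

\title{PDHG changes its active set a bounded number of times on linear programs, with applications to identification and strict complementarity}
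\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual hybrid gradient (PDHG) underlies several large-scale solvers for linear programming (LP). On any LP, consistent or not, its iterates approach a point or a ray, and Liu, Lu and Ge recently showed that the active set eventually stops changing. For a fixed constraint matrix this can take arbitrarily long. We prove that the \emph{number} of changes along the whole trajectory is nevertheless bounded by a constant that depends only on the constraint matrix and the step sizes. The bound holds for every cost, right-hand side and starting point. The proof uses the infimal displacement vectors of the affine pieces of the PDHG operator. It also yields a bound on the identification time that does not involve the complementarity margin of the limit. Finally, for LP in standard or inequality form, we show that unmodified PDHG converges to a strictly complementary solution for all step sizes outside a discrete set, under a simple condition on the starting point.
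\end{abstract}

\section{Introduction}

The PDHG method of Chambolle and Pock \cite{CP} solves a linear program using only matrix-vector products and sign truncations. Throughout,
\[
\boxed{A\in\RR^{m\times n},\quad b\in\RR^m,\quad c\in\RR^n,\quad N=n+m,\quad I\subseteq\{1,\dots,N\},\quad p=|I|.}
\]
The set $I$ lists the sign-constrained coordinates of the primal-dual vector $z=(x,y)$. Put $K=\{z\in\RR^N\mid z_I\ge0\}=K_X\times K_Y$. Its dual cone $K^\oplus$ consists of the nonnegative vectors supported in $I$. We consider
\begin{equation}\label{LP}
\text{minimize }\scal cx\quad\text{subject to}\quad x\in K_X,\quad b-Ax\in K_Y^\oplus .
\end{equation}
This allows equations, inequalities, and free or nonnegative variables. In particular it covers the \emph{standard form} $Ax=b$, $x\ge0$ and the \emph{inequality form} $Ax\le b$. Given $\sigma,\tau>0$ with $\sigma\tau\norm A^2<1$, PDHG generates the orbit $z_k=Tz_{k-1}$ by
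\begin{equation}\label{PDHG}
\begin{aligned}
x_k&=P_{K_X}\big(x_{k-1}-\sigma(A\tran y_{k-1}+c)\big),\\
y_k&=P_{K_Y}\big(y_{k-1}+\tau(A(2x_k-x_{k-1})-b)\big).
\end{aligned}
\end{equation}
Let $u_k\in\RR^I$ collect the $I$-coordinates of the arguments of these two projections. The \emph{pattern} $\sgn u_k\in\{-,0,+\}^I$ determines the active set at iteration $k$. For $k\ge1$, \emph{step $k$} is the passage from iteration $k$ to iteration $k+1$. We call it a \emph{pivot} if the pattern changes.

A good deal is known about the end of an orbit. Let $v$ be the infimal displacement vector of $T$. Applegate et al.\ \cite{ADLL} showed that $z_k+kv$ converges and that a nonzero $v$ certifies inconsistency. Jiang, Moursi and Vavasis \cite{JMV} computed the closure of $\ran(\Id-T)$ for general convex problems, working with the sum of a subdifferential and a skew operator, and extended both conclusions to quadratic programming (QP). The active set settles if the limit is nondegenerate \cite{LFP,ADLL}, and its nondegenerate part settles in any case \cite{LY,DILY}. Liu, Lu and Ge \cite{LLG} have now proved that, for LP in standard form, the whole active set always settles. The time bounds in \cite{LY,DILY,LLG} depend on the \emph{margin} of the limit, essentially its smallest positive variable or slack. The margin is unknown in advance, and in general it has no positive lower bound as $z_0$ ranges over a bounded set.

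Less is known about the orbit as a whole. Liu and Lu \cite{LL} showed that between two changes of basis it is an explicit spiral about a ray. This leaves the question of how many such pieces there are. The time of the last pivot cannot be bounded in terms of $A$: minimizing $\varepsilon x$ over $x\ge0$ from $x_0=1$ takes about $1/(\sigma\varepsilon)$ iterations. Other methods for LP do have combinatorial bounds that ignore $b$ and $c$, by the theorems of Tardos \cite{Tardos} and of Vavasis and Ye \cite{VY}. We show that the PDHG trajectory has one too.

The results involve a condition measure $\chi$ of the matrix $\sqrt{\sigma\tau}A$, defined in Section~\ref{sec:static}. For an integer matrix with subdeterminants at most $\Delta$ in absolute value, and ordinary step sizes, $\chi=O(N^3\Delta^2)$.
\begin{enumerate}
\item For all real $b$, $c$ and $z_0$, PDHG makes at most $2^{O(p^2)}\chi^{O(1)}$ pivots (Theorem~\ref{t:main}). The problem may be degenerate, infeasible or unbounded. A power of $\chi$ is necessary, and no such bound holds for QP (Example~\ref{ex}).
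\item For consistent problems, the last pivot occurs within $\chi^{O(1)}$ iterations of the time at which the fixed-point residual falls below a threshold independent of $z_0$ (Theorem~\ref{t:ident}). If the data are integral and the entries of $b,c,z_0$ are bounded by $U$, the final active set is reached in $(N\Delta)^{O(1)}U^2$ iterations (Corollary~\ref{c:int}).
\item In standard or inequality form, if no initial slack is zero, the limit is strictly complementary for all step sizes outside a discrete set (Theorem~\ref{t:sc}). Thus PDHG finds the optimal partition, a property associated with interior-point methods \cite{GY}. On an inconsistent problem it finds, for all but countably many step sizes, the optimal partition of the nearest consistent problem.
\end{enumerate}

The proof of (i) follows the length of $z_k-z_{k-1}$, which never increases. While this length is nearly constant, the orbit moves along one of finitely many displacement vectors, and some coordinate of $u_k$ is monotone. While it decays geometrically, skew symmetry soon forces some coordinate of $u_k$ to keep its sign. In either case one sign constraint can be removed, and we use induction on $p$. The induction is modelled on bounds for the number of collisions of a billiard in a corner \cite{Sinai,BFK}. Summing nonnegative iterates with exponentially growing weights is the central device of \cite{LLG}, and Lemma~\ref{l:smooth} is a quantitative, finite-horizon counterpart of their argument. We have not optimized any exponent.

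\medskip\noindent{\bf Organization.}
Section~\ref{sec:static} introduces $\chi$ and the displacement vectors of the pieces. Section~\ref{sec:dyn} analyzes the two regimes, and Section~\ref{sec:main} counts the pivots. Sections~\ref{sec:ident} and~\ref{sec:sc} contain the applications. Some calculations are deferred to the appendices.

\section{The PDHG operator for LP: Static properties}\label{sec:static}

\subsection{PDHG as a complementarity system}

Replacing $(x,y,A,b,c)$ by $(x/\sqrt\sigma,\,y/\sqrt\tau,\,\sqrt{\sigma\tau}A,\,\sqrt\tau b,\,\sqrt\sigma c)$ makes both step sizes $1$ and preserves all patterns. Unless step sizes are mentioned explicitly, we therefore assume
\[
\boxed{\sigma=\tau=1\quad\text{and}\quad\norm A<1.}
\]
As in \cite{JMV}, set
\[
M=\begin{pmatrix}\Id&-A\tran\\-A&\Id\end{pmatrix},\qquad
S=\begin{pmatrix}0&A\tran\\-A&0\end{pmatrix},\qquad \norm z_M^2=\scal z{Mz}.
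\]
With $\Sigma(x,y)=(x,-y)$ we have $M=\Id-\Sigma S=\Id+S\Sigma$. Put $q=(c,b)$ and, for $k\ge1$,
\begin{equation}\label{rec}
d_k=z_k-z_{k-1},\qquad \delta_k=\norm{d_k}_M,\qquad s_k=Md_k+Sz_k+q .
\end{equation}
The two blocks of $z_k-s_k$ are the arguments of the projections in \eqref{PDHG}. Hence \eqref{PDHG} is equivalent to
\begin{equation}\label{comp}
z_k\in K,\qquad s_k\in K^\oplus,\qquad \scal{z_k}{s_k}=0,
\end{equation}
and $(z_k)_I$ and $(s_k)_I$ are the positive and negative parts of $u_k$.

A \emph{primal-dual solution} is a point $z\in K$ such that $s=Sz+q\in K^\oplus$ and $\scal zs=0$. The problem is \emph{consistent} if one exists. The pattern of a solution is $\sgn(z-s)_I$, and the solution is \emph{strictly complementary} if this pattern has no zero. Every consistent problem has strictly complementary solutions, and they all have the same pattern \cite{GT}, called the \emph{optimal partition}.

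\begin{fact}\label{f:T}
Let $v$ be the element of least $M$-norm in the closure of $\ran(\Id-T)$.
\begin{enumerate}
\item $T$ is firmly nonexpansive for $\norm\cdot_M$, and $\Fix T$ is the set of primal-dual solutions.
\item $d_k\to-v$.
\item If the problem is consistent and $D$ is the $M$-distance from $z_0$ to $\Fix T$, then $k\delta_k^2\le D^2$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i) see \cite[Section~3]{JMV}, and for (ii) see \cite{BBR}. By (i), $\delta_k$ is nonincreasing and $\sum_k\delta_k^2\le D^2$, which gives (iii).
\end{proof}

Call an integer $\chi\ge\max\{N,100\}$ \emph{admissible} for $A$ if the following hold.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item $\norm A\le1-1/\chi$.
\item Every nonzero singular value of every submatrix of $S$ is at least $1/\chi$.
\item For every principal submatrix $G$ of $S$, every nonempty set $I'$ of its indices, and every $z\in\spn\{G^je_i\mid i\in I',\,j\ge0\}$,
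\[
\norm z\le e^{\chi}\max\{|(G^jz)_i|\mid i\in I',\ 0\le j<\chi\}.
\]
\end{enumerate}
By the Cayley--Hamilton theorem, the maximum in (A3) is a norm on the indicated span even when restricted to $j<N$. So admissible integers exist. If $\chi$ is admissible for $A$, then so is every larger integer, and $\chi$ is admissible for every submatrix of $A$ (we allow empty ones). From now on,
\[
\boxed{\chi\text{ is admissible for }A.}
\]
We use the following without comment: $\norm S\le1$, $\norm{Mz}\le\sqrt2\norm z_M$, and $\chi^{-1/2}\norm z\le\norm z_M\le\sqrt2\norm z$.

\begin{lemma}\label{l:chi}
Suppose that, before normalization, $A\ne0$ is an integer matrix with subdeterminants at most $\Delta$ in absolute value, and that $\frac14\le\sqrt{\sigma\tau}\norm A\le\frac34$. Then one may take $\chi=O(N^3\Delta^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{lemma}\label{l:basic}
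For $k\ge1$ put $\ell_k=(\delta_k^2-\delta_{k+1}^2)^{1/2}$. Then:
\begin{enumerate}
\item $s_{k+1}-s_k=M(d_{k+1}-d_k)+Sd_{k+1}$.
\item $\ell_k^2=\norm{d_{k+1}-d_k}_M^2+2\scal{z_k}{s_{k+1}}+2\scal{z_{k+1}}{s_k}$, and all three terms are nonnegative.
\item $u_{k+1}-u_k=\big(d_{k+1}-Sd_{k+1}-M(d_{k+1}-d_k)\big)_I$. In particular, $\norm{u_{k+1}-u_k}\le\chi\delta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Subtract consecutive instances of \eqref{rec}. (ii): Pair (i) with $d_{k+1}$, and use \eqref{comp} and $S\tran=-S$. (iii): The identity follows from (i). By (ii), its right side has norm at most $(2\sqrt\chi+\sqrt2)\delta_k$.
\end{proof}

\subsection{Reduced orbits}

Part of the motion may have no effect on $u_k$, and we need to remove it. Let
\[
V=\spn\{S^je_i\mid i\in I,\ j\ge0\}.
\]
Each $S^je_i$ is supported in one of the two blocks, and on such a vector $M$ acts as $\Id+S$ or $\Id-S$. Hence $V$ and $V^\perp$ are invariant under $S$ and $M$, and the projector $P_V$ commutes with both. Also $s_k\in V$ and $(P_Vz)_I=z_I$. By \eqref{rec} and \eqref{comp}, $(P_Vz_k)$ is the PDHG orbit for the data $P_Vq$. It has the same vectors $u_k$, and its numbers $\delta_k$ are no larger. We call an orbit \emph{reduced} if $q$ and all $z_k$ lie in $V$.

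\begin{lemma}\label{l:obs}
For a reduced orbit with $p\ge1$, and every $k\ge1$,
\[
\delta_{k+1}\le20^\chi\max_{0\le j\le2\chi+1}\norm{u_{k+j}}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\subsection{The displacement vectors of the affine pieces}

A \emph{basis} is a set $B\subseteq\{1,\dots,N\}$ containing the complement of $I$. There are $2^p$ bases. Set
\[
L_B=\{h\in\RR^N\mid h_{B^c}=0,\ (Sh)_B=0\},\qquad v_B=P_{L_B}q .
\]
For $h\in L_B$, both $Sh$ and $Mh-h=-\Sigma Sh$ vanish on $B$. In particular $\norm{v_B}_M=\norm{v_B}$. The vector $v_B$ is the infimal displacement vector of the affine map obtained from $T$ by leaving the coordinates in $B$ free and fixing the others at zero; see the proof of Proposition~\ref{p:final}. Up to sign it is the ray direction of \cite{LL}.

The next lemma shows that a step which loses little length is close to some $-v_B$, even if that step is a pivot.

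\begin{lemma}\label{l:drift}
The following hold.
\begin{enumerate}
\item For every $k\ge1$ there is a basis $B$ with $\norm{d_{k+1}+v_B}_M\le\chi^2\ell_k$.
\item If $q\in V$ and $p\ge1$, then $\norm{v_B}\le\chi^2\norm{(v_B-Sv_B)_I}_\infty$ for every basis $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $B$ consist of the complement of $I$ and those $i\in I$ with $u_{k,i}+u_{k+1,i}\ge0$. If $i\notin B$ and $z_{k,i}>0$, then $s_{k+1,i}>z_{k,i}$, so $z_{k,i}^2\le\scal{z_k}{s_{k+1}}\le\ell_k^2$. In the same way, all entries of $z_k,z_{k+1}$ off $B$ and all entries of $s_k,s_{k+1}$ on $B$ lie in $[0,\ell_k]$.

Write $d=d_{k+1}$ and $\rho=\sqrt\chi\,\ell_k$. Then $\norm{d_{B^c}}\le\rho$, and Lemma~\ref{l:basic}(i)--(ii) gives $\norm{(Sd)_B}\le2\rho$. Thus $\norm{S_{BB}d_B}\le3\rho$, and (A2) gives $\norm{d-P_{L_B}d}\le4\chi\rho$. For a unit vector $h\in L_B$, \eqref{rec} yields
\[
\scal h{d+q}=\scal h{s_{k+1}}+\scal{Sh}{z_{k+1}}-\scal{Mh-h}{d}.
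\]
Each term on the right is at most $\rho$ in absolute value, so $\norm{P_{L_B}d+v_B}\le3\rho$. Altogether $\norm{d+v_B}_M\le5\sqrt2\chi\rho\le\chi^2\ell_k$.

(ii): Put $\mu=\norm{(v_B-Sv_B)_I}$. The vectors $v_B$ and $Sv_B$ have disjoint supports, and the second is supported in $I$. Hence $\norm{(v_B)_I}\le\mu$ and $\norm{Sv_B}\le\mu$. Let $a$ be $v_B$ with its $I$-coordinates set to zero, so that $\norm{Sa}\le2\mu$. By (A2) there is $h$ with $h_I=0$, $Sh=0$ and $\norm{a-h}\le2\chi\mu$. This $h$ lies in $L_B\cap V^\perp$, so $\scal{v_B}h=\scal qh=0$. Therefore $\norm{v_B}\le\norm{v_B-h}\le3\chi\mu$, and the claim follows from $3\chi\sqrt p\le\chi^2$.
\end{proof}

\section{Dynamic behaviour: Slow and fast steps}\label{sec:dyn}

In this section,
\[
\boxed{\text{the orbit is reduced, $p\ge1$, and $1\le k_0<k_1\le\infty$.}}
\]
Given an integer $\lambda\ge\chi$, call step $k$ \emph{$\lambda$-fast} if $\delta_{k+1}\le(1-1/\lambda)\delta_k$, and \emph{$\lambda$-slow} otherwise. At a $\lambda$-slow step,
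\begin{equation}\label{slow}
\delta_{k+1}>0\quad\text{and}\quad\ell_k\le2\lambda^{-1/2}\delta_{k+1}.
\end{equation}

\subsection{Slow steps}

\begin{proposition}\label{p:slow}
Let $\lambda=4^p\chi^{12}$, and suppose that the steps $k_0\le k<k_1$ are $\lambda$-slow. Then:
\begin{enumerate}
\item $\delta_{k+1}\ge\delta_{k_0+1}/2$ for $k_0\le k<k_1$.
\item For some $i\in I$, the sequence $u_{k,i}$ is strictly monotone on $k_0\le k\le k_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\delta=\delta_{k_0+1}$ and $\gamma=2^{1-p}\chi^{-4}\delta$. For each of these steps, $\chi^2\ell_k\le\gamma$ by \eqref{slow}. Lemma~\ref{l:drift}(i) gives a vector $a_k$ among the $v_B$ with $\norm{d_{k+1}+a_k}_M\le\gamma$. Since $\norm{d_{k+1}-d_k}_M\le\gamma$ as well, consecutive vectors $a_k$ are at $M$-distance at most $3\gamma$. They take at most $2^p$ values. Erasing loops from the walk $(a_k)$ shows that each is within $3(2^p-1)\gamma$ of $a:=a_{k_0}$. Consequently,
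\[
\norm{d_{k+1}+a}_M\le3\cdot2^p\gamma=6\chi^{-4}\delta\qquad(k_0\le k<k_1).
\]
This proves (i), and also $\norm a\ge\delta/2$. By Lemma~\ref{l:basic}(iii),
\[
\norm{u_{k+1}-u_k+(a-Sa)_I}\le12\chi^{-7/2}\delta+\sqrt2\,\ell_k\le2\chi^{-3}\delta .
\]
By Lemma~\ref{l:drift}(ii), some coordinate of $(a-Sa)_I$ has absolute value at least $\chi^{-2}\delta/2>2\chi^{-3}\delta$. That coordinate satisfies (ii).
\end{proof}

\subsection{Fast steps}

We next show that the orbit cannot contract for long towards a point where $u=0$. After exponential rescaling, such a stretch would be a bounded solution of \eqref{tilt} below. The lemma uses the sign conditions in \eqref{comp} but not complementarity, so its hypotheses survive averaging in time.

\begin{lemma}\label{l:smooth}
Let $J=\chi^3$ and $1+1/(2\chi)\le t\le\chi^2$. For $|j|\le J$, let $w_j\in K$, $g_j\in K^\oplus$ and $f_j\in\RR^N$ satisfy $\norm{w_j}_M\le1$ and $\norm{f_j}\le300^{-\chi}$. Suppose that
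\begin{equation}\label{tilt}
M(w_j-tw_{j-1})+Sw_j+f_j=g_j\qquad(-J<j\le J).
\end{equation}
Then $\norm{(w_j)_I}+\norm{g_j}\le100^{-\chi}$ for $|j|\le2\chi+1$.
\end{lemma}
\begin{proof}
Write \eqref{tilt} as $(t-1)Mw_j=tM(w_j-w_{j-1})+Sw_j+f_j-g_j$ and pair it with $w_j$. Since $\scal{w_j}{Sw_j}=0$ and $\scal{w_j}{g_j}\ge0$, we get
\begin{equation}\label{reverse}
\norm{w_j}_M\le3\chi\norm{w_j-w_{j-1}}_M+\chi^2\,300^{-\chi}.
\end{equation}
Let $E$ be the moving average $(Ew)_j=(12\chi+1)^{-1}\sum_{|l|\le6\chi}w_{j+l}$. Wherever they are defined, $E^rw$, $E^rg$ and $E^rf$ satisfy \eqref{tilt}, the cone conditions and the bound on $f$. Hence $E^rw$ satisfies \eqref{reverse}.

Let $W_r$ be the maximum of $\norm{(E^rw)_j}_M$ over $|j|\le J-7\chi r$. Because
\[
(Ew)_j-(Ew)_{j-1}=\frac{w_{j+6\chi}-w_{j-6\chi-1}}{12\chi+1},
\]
inequality \eqref{reverse} for $E^{r+1}w$ gives $W_{r+1}\le\frac12W_r+\chi^2300^{-\chi}$. Take $r=8\chi$. Then $J-7\chi r\ge2\chi+2$ and
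\[
W_r\le256^{-\chi}+2\chi^2300^{-\chi}\le2\cdot256^{-\chi}.
\]
Using \eqref{tilt} to bound $E^rg$, we obtain
\[
\norm{(E^rw)_j}+\norm{(E^rg)_j}\le\chi^3\,256^{-\chi}\qquad(|j|\le2\chi+1).
\]

The central weight of $E^r$ is the sum of the squares of the $48\chi^2+1$ weights of $E^{r/2}$. By Cauchy--Schwarz it is at least $\chi^{-3}$. All entries of the vectors $(w_l)_I$ and $g_l$ are nonnegative, so no cancellation occurs in their averages. Thus $\norm{(w_j)_I}+\norm{g_j}\le\chi^6\,256^{-\chi}\le100^{-\chi}$.
\end{proof}

\begin{proposition}\label{p:fast}
Suppose that the steps $k_0\le k<k_1$ are $\lambda$-fast and that $k_2:=k_0+2\lambda^7\le k_1$. Then for some $i\in I$, $\sgn u_{k,i}$ is constant on $k_2\le k\le k_1$.
\end{proposition}
\begin{proof}
Since $\lambda$ is admissible, we may assume $\lambda=\chi$. It suffices to prove
\begin{equation}\label{escape}
\norm{u_{k_2}}\ge\chi^3\delta_{k_2}.
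\end{equation}
Indeed, Lemma~\ref{l:basic}(iii) gives $\norm{u_k-u_{k_2}}\le\chi^2\delta_{k_2}$ for $k_2\le k\le k_1$. If $\delta_{k_2}=0$, then $u_k$ is constant there. Otherwise \eqref{escape} gives a coordinate with $|u_{k_2,i}|\ge\chi^{5/2}\delta_{k_2}$, and this coordinate keeps its sign.

Relabel time so that $k_0=0$ and $k_2=\Theta:=2\chi^7$. Then \eqref{rec} and \eqref{comp} hold for $k\ge0$. Suppose that \eqref{escape} fails, so that in particular $\delta_\Theta>0$. Let $h$ be $z_\Theta$ with its $I$-coordinates set to zero, and put
\[
\hat z_k=z_k-h,\qquad\hat q=q+Sh,\qquad r_k=\norm{\hat z_k}_M+\norm{\hat q}.
\]
Relations \eqref{rec} and \eqref{comp} hold for $(\hat z_k,\hat q)$ with the same $d_k$ and $s_k$.

\textsc{Claim 1:} For $0\le k\le l<\Theta$,
\begin{equation}\label{rk}
\chi^{-1}\delta_{k+1}\le r_k\le\chi^4\delta_{k+1},\qquad
r_l\le\chi^5e^{-(l-k)/\chi}r_k,\qquad r_k\le2\chi r_{k+1}.
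\end{equation}
Both $\norm{\hat z_\Theta}$ and $\norm{s_\Theta}$ are at most $\chi^3\delta_\Theta$, so \eqref{rec} gives $\norm{\hat q}\le3\chi^3\delta_\Theta$. Also $\norm{\hat z_k-\hat z_\Theta}_M\le\chi\delta_{k+1}$. Hence $r_k\le\chi^4\delta_{k+1}$. Next, substituting \eqref{rec} into $\scal{\hat z_{k+1}}{s_{k+1}}=0$ and into $\scal{\hat z_k}{s_{k+1}}\ge0$ gives, respectively,
\[
\norm{\hat z_{k+1}}_M\le\norm{\hat z_k}_M+\sqrt\chi\norm{\hat q},\qquad
\norm{\hat z_k}_M\le(1+\chi)\norm{\hat z_{k+1}}_M+\sqrt\chi\norm{\hat q}.
\]
The first implies $\delta_{k+1}\le\chi r_k$, and the second implies $r_k\le2\chi r_{k+1}$. The middle estimate in \eqref{rk} now follows from the decay of $\delta_k$.

\textsc{Claim 2:} Let $J=\chi^3$. There are $k\in[J,\chi^7-J]$ and $t\in[1+1/(2\chi),\chi^2]$ such that $t^jr_{k+j}\le2r_k$ for $|j|\le J$.

Let $\psi$ be a quadratic function with $\psi'(0)=2\log\chi$ and $\psi'(\chi^7)=1/(2\chi)$. Then $|\psi''|\le J^{-2}$. Choose $k\in\{0,\dots,\chi^7\}$ to maximize $e^{\psi(k)}r_k$. On $[0,J]$ we have $\psi'\ge2\log\chi-1>\log(2\chi)$, so the last estimate in \eqref{rk} forces $k\ge J$. On $[\chi^7-2J,\chi^7]$ we have $\psi'\le1/(2\chi)+2/J$. If $k>\chi^7-J$, the middle estimate would give
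\[
\frac{e^{\psi(k)}r_k}{e^{\psi(k-J)}r_{k-J}}\le e^{\chi^2/2+2}\chi^5e^{-\chi^2}<1,
\]
contrary to the choice of $k$. Finally, let $t=e^{\psi'(k)}$. For $|j|\le J$ we have $\psi(k+j)\ge\psi(k)+j\log t-\frac12$, and the claim follows from maximality.

With these $k$ and $t$, set
\[
(w_j,g_j,f_j)=\frac{t^j}{2r_k}(\hat z_{k+j},s_{k+j},\hat q)\qquad(|j|\le J).
\]
Then \eqref{tilt} holds and $\norm{w_j}_M\le1$. By \eqref{rk}, $\norm{\hat q}\le r_{\Theta-1}\le\chi^5e^{-\chi^6}r_k$, so $\norm{f_j}\le\chi^{2J+5}e^{-\chi^6}\le300^{-\chi}$. Lemma~\ref{l:smooth} yields $\norm{u_{k+j}}\le2\cdot100^{-\chi}r_k$ for $0\le j\le2\chi+1$. Applying Lemma~\ref{l:obs} to the reduced orbit $(z_k)$, we conclude that
\[
0<r_k\le\chi^4\delta_{k+1}\le2\chi^45^{-\chi}r_k<r_k .
\]
This contradiction proves \eqref{escape}.
\end{proof}

\section{A uniform bound on the number of pivots}\label{sec:main}

A coordinate of constant sign can be removed from the problem.

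\begin{lemma}\label{l:freeze}
Suppose that $\sgn u_{k,i}$ is constant on $1\le k_0\le k\le k_1\le\infty$. If the sign is positive, remove $i$ from $I$. Otherwise delete coordinate $i$, together with its row or column of $A$. Then $(z_k)_{k_0\le k\le k_1}$ is an initial segment of an orbit of the new problem, which has $p-1$ sign constraints. For $k_0<k\le k_1$, the number $\delta_k$ and the remaining coordinates of $u_k$ are unchanged. The vectors $v_B$ of the new problem are among those of the old one, up to a deleted zero coordinate.
\end{lemma}
\begin{proof}
On this interval $s_{k,i}=0$ in the first case and $z_{k,i}=0$ in the second. So \eqref{rec} and \eqref{comp} hold for the new problem when $k_0<k\le k_1$. Its bases are the old bases that contain $i$ in the first case, and those that omit $i$ in the second.
\end{proof}

\begin{theorem}\label{t:main}
Let $\chi$ be admissible for $\sqrt{\sigma\tau}A$. For every $b\in\RR^m$, $c\in\RR^n$ and $z_0\in\RR^N$, the iteration \eqref{PDHG} makes at most
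\[
2^{p(p+37)/2}\,\chi^{97}
\]
pivots.
\end{theorem}
\begin{proof}
Fix $\chi$. Let $\Pi_p$ be the supremum of the number of pivots over all orbits of all normalized problems with $p$ sign constraints for which $\chi$ is admissible. Then $\Pi_0=0$. Let $p\ge1$ and consider such an orbit, which we may take to be reduced. Put $\lambda=4^p\chi^{12}$ and $\Theta=2\lambda^7$. Divide the steps into maximal \emph{runs} of consecutive $\lambda$-slow or consecutive $\lambda$-fast steps. A run is \emph{long} if it has at least $\Theta$ steps; it may be infinite.

\textsc{Claim 1:} There are at most $2^{p+2}\lambda$ runs, and at most $2^p+1$ long fast runs.

Label each slow run by a basis $B$ given by Lemma~\ref{l:drift}(i) at its first step $k$. By \eqref{slow}, $\delta_{k+1}$ is positive and lies between $\frac34\norm{v_B}$ and $\frac32\norm{v_B}$. Since $(1-1/\lambda)^\lambda<\frac12$, fewer than $\lambda$ fast steps separate any two runs with the same label. Each label therefore occurs at most $\lambda$ times. Slow and fast runs alternate, so the first bound follows. Moreover, the slow runs immediately preceding different long fast runs have different labels, which gives the second bound.

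\textsc{Claim 2:} There are at most $2^p$ long slow runs.

Consider a long slow run with first step $k_0$. We have $\sum_{k>k_0}\ell_k^2\le\delta_{k_0+1}^2$. By Proposition~\ref{p:slow}(i), the run contains a step $k$ with $\ell_k\le2\delta_{k+1}/\sqrt{\Theta-1}$. Lemma~\ref{l:drift}(i) then gives a basis $B$ with
\[
\big|\norm{v_B}-\delta_{k+1}\big|\le\delta_{k+1}/(2\lambda).
\]
Let $(k',B')$ be chosen in the same way in a later long slow run. A fast step lies between the two runs, so
\[
\norm{v_{B'}}\le\Big(1+\frac1{2\lambda}\Big)\Big(1-\frac1\lambda\Big)\delta_{k+1}<\Big(1-\frac1{2\lambda}\Big)\delta_{k+1}\le\norm{v_B}.
\]
Thus different long slow runs give different bases.

We can now count. By Lemma~\ref{l:freeze}, an interval on which one coordinate has constant sign contains at most $\Pi_{p-1}+1$ pivots. By Proposition~\ref{p:slow}(ii), a slow run consists of at most two such intervals and two further steps. By Proposition~\ref{p:fast}, a long fast run consists of $\Theta$ steps and one such interval. Every run that is not long has fewer than $\Theta$ steps. Hence
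\[
\Pi_p\le2^{p+2}\lambda\Theta+2^p(2\Pi_{p-1}+4)+(2^p+1)(\Pi_{p-1}+1)\le2^{p+2}\big(\Pi_{p-1}+3\lambda^8\big).
\]
Since $\lambda$ increases with $p$, iterating this inequality gives
\[
\Pi_p\le6\,(4^p\chi^{12})^8\,2^{p(p+5)/2}\le2^{p(p+37)/2}\chi^{97}.\qedhere
\]
\end{proof}

The next example shows that the dimensions alone do not control the number of pivots. It also shows that Theorem~\ref{t:main}, unlike the convergence of $z_k+kv$ \cite{JMV}, does not carry over to quadratic objectives.

\begin{example}\label{ex}
Let $x=(\xi,\zeta)\in\RR^2$ be constrained by $\xi\ge0$ and $\eta(\xi+\zeta)=0$. Take $\sigma=\tau=1$ and $z_0=(0,1,0)$.
\begin{enumerate}
\item With objective $10\eta^2\xi$, PDHG makes $\Omega(1/\eta)$ pivots as $\eta\downarrow0$, while one may take $\chi=O(1/\eta)$.
\item Let $\eta=\frac12$ and take the objective $\frac12\xi^2$, so that the proximal update is $\xi^+=\frac12\max\{\xi-y/2,0\}$. Then $\xi_k=0$ infinitely often and $\xi_k>0$ infinitely often.
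\end{enumerate}
\end{example}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{Application to active-set identification}\label{sec:ident}

For a consistent problem, slow steps cannot occur once $\delta_k$ is well below every nonzero $\norm{v_B}$. Set
\[
\nu=\min\{\norm{v_B}\mid v_B\ne0\},
\]
with $\nu=\infty$ if all $v_B$ vanish, as happens when $b=0$ and $c=0$. This number depends neither on $z_0$ nor on the limit.

\begin{theorem}\label{t:ident}
Suppose that the problem is consistent, and let $D$ be the $M$-distance from $z_0$ to $\Fix T$.
\begin{enumerate}
\item If $\delta_{k_0}\le\nu/2$, then the pattern is constant for $k\ge k_0-1+\chi^{37}$.
\item The pattern is constant for $k\ge4D^2/\nu^2+\chi^{37}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): We may assume $k_0=1$. We show by induction on $p$ that every orbit with $d_k\to0$ and $\delta_1\le\nu/2$ has a constant pattern for $k\ge1+p(1+2\chi^{35})$. This number is at most $\chi^{37}$. The case $p=0$ is trivial.

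First, reduction does not change the vectors $v_B$. Let $h\in L_B$ and $h'=P_{V^\perp}h$. Then $h'_I=0$, and $Sh'=P_{V^\perp}Sh=0$ because $Sh$ is supported in $I$. Pairing \eqref{rec} with $h'$ gives $\scal{h'}q=-\scal{h'}{Md_k}\to0$. Hence $P_{V^\perp}q\perp L_B$. We may therefore assume that the orbit is reduced.

Let $\lambda=\chi^5$. If step $k$ were $\lambda$-slow, then \eqref{slow} and Lemma~\ref{l:drift}(i) would give a basis with $|\norm{v_B}-\delta_{k+1}|\le\delta_{k+1}/5$. This would imply $0<\norm{v_B}<\nu$, which is impossible. So every step is $\lambda$-fast. By Proposition~\ref{p:fast}, some coordinate has constant sign for all $k\ge1+2\chi^{35}$. Remove it by Lemma~\ref{l:freeze}, which does not decrease $\nu$, and apply the inductive hypothesis.

(ii): Combine (i) with Fact~\ref{f:T}(iii).
\end{proof}

\begin{corollary}\label{c:int}
Let \eqref{LP} be consistent, with integer data and $A\ne0$. Let $\Delta$ bound the subdeterminants of $A$ and let $U\ge1$ bound the entries of $b,c,z_0$, in absolute value. Let $\sigma=\tau=\eta$, where $\frac14\le\eta\norm A\le\frac34$. Then the pattern is constant after $(N\Delta)^{O(1)}U^2$ iterations.
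\end{corollary}
\begin{proof}
Each $L_B$ is the product of the kernels of a submatrix of $A$ and of its transpose. By Cramer's rule it is spanned by integer vectors with entries at most $\Delta$ in absolute value. If $v_B\ne0$, one of these vectors has a nonzero integer inner product with $(c,b)$. After normalization, therefore, $\nu^2\ge\eta/(N\Delta^2)$.

Cramer's rule, applied to minimal faces of the primal and dual optimal sets, also gives a primal-dual solution with entries at most $N\Delta U$ in absolute value. Hence $D^2\le8N^3\Delta^2U^2/\eta$. Finally $\eta\ge1/(4N\Delta)$. Now use Theorem~\ref{t:ident}(ii) and Lemma~\ref{l:chi}.
\end{proof}

\section{Application to strict complementarity}\label{sec:sc}

By Theorem~\ref{t:main}, every orbit has a \emph{final pattern}. We now determine what this pattern says about the problem.

Define the \emph{nearest consistent problem} by changing $b$ by the vector of least Euclidean norm that makes the primal feasible, and $c$ by the vector of least Euclidean norm that makes the dual feasible. It does not depend on the step sizes, and it is \eqref{LP} itself when \eqref{LP} is consistent. Its data are $q-P_{\mathcal R}0$, where
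\[
\mathcal R=q+S(K)-K^\oplus
\]
is the product set that appears in the range formula of \cite{JMV}.

\begin{proposition}\label{p:final}
Let $B$ consist of the complement of $I$ and the positive indices of the final pattern.
\begin{enumerate}
\item $v=v_B$, and $z_k+kv$ converges to a point $\bar z$.
\item For all large $k$, the point $\tilde z_k=\bar z-kv-\Sigma v$ is a primal-dual solution of the nearest consistent problem, and its pattern is the final pattern.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): This is the spiral formula of \cite{LL}, which we rederive for use in (ii). From some iteration $k_0$ on, $z_k$ vanishes off $B$ and $s_k$ vanishes on $B$. Regard vectors supported in $B$ as elements of $\RR^B=\ker S_{BB}\oplus\ran S_{BB}$. Choose $\bar z\in\RR^B$ such that $q_B=v_B-S_{BB}\bar z$ and $z_{k_0}+k_0v_B-\bar z\in\ran S_{BB}$. Since $M_{BB}$ is the identity on $\ker S_{BB}$, the vectors $w_k=z_k+kv_B-\bar z$ satisfy
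\[
(\Id+M_{BB}^{-1}S_{BB})w_k=w_{k-1}\qquad(k>k_0).
\]
The operator $M_{BB}^{-1}S_{BB}$ maps $\ran S_{BB}$ bijectively to itself and is skew-adjoint for the $M$-inner product. Hence $w_k$ is a linear combination of sequences $\omega^k$ with $\omega=(1+\mathrm i\beta)^{-1}$ and $\beta\in\RR\setminus\{0\}$. These $\omega$ are nonreal and $|\omega|<1$. So $w_k\to0$, and $v=v_B$ by Fact~\ref{f:T}(ii).

(ii): Put $\tilde s_k=S\tilde z_k+q-v=-Mv+S(\bar z-kv)+q$. This vector vanishes on $B$, and $\tilde z_k$ vanishes off $B$. For $i\in I$ and $k>k_0$,
\[
u_{k,i}=\alpha_i(k)+\varepsilon_{k,i},\qquad\alpha_i(k)=(\bar z-kv-\tilde s_k)_i,
\]
where $\alpha_i$ is affine in $k$ and $\varepsilon_{k,i}$ is a combination of the sequences $\omega^k$. If $\alpha_i\not\equiv0$, then $u_{k,i}$ and $\alpha_i(k)$ eventually have the same sign.

Suppose that $\alpha_i\equiv0$. For each $\omega$ choose $j\ge1$ with $\operatorname{Re}\omega^j\le0$. The polynomial $t^{2j}-2(\operatorname{Re}\omega^j)t^j+|\omega|^{2j}$ has nonnegative coefficients and vanishes at $\omega$. The product of these polynomials, applied to the shift in $k$, annihilates $(u_{k,i})_k$. So this sequence cannot be eventually positive or eventually negative, and its final sign is $0$.

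Subtracting $\Sigma v$ affects only coordinates $i\in B$ with $v_i\ne0$, and there $|(\bar z-kv)_i|\to\infty$. Thus $\sgn(\tilde z_k-\tilde s_k)_I$ is the final pattern for large $k$. In particular $\tilde z_k\in K$ and $\tilde s_k\in K^\oplus$, so $\tilde z_k$ solves the problem with data $q-v$, and $v\in\mathcal R$.

It remains to check that $v=P_{\mathcal R}0$. Dividing the last two cone inclusions by $k$ and passing to the limit gives $-v\in K$ and $-Sv\in K^\oplus$. Also $\scal v{q-v}=0$, because $v=P_{L_B}q$. For $z\in K$ and $s\in K^\oplus$ we therefore have
\[
\scal v{q+Sz-s-v}=\scal{-Sv}z+\scal{-v}s\ge0.\qedhere
\]
\end{proof}

The next theorem is stated for the data before normalization.

\begin{theorem}\label{t:sc}
Assume one of the following.
\begin{enumerate}[label={\rm(\alph*)}]
\item Only coordinates of $x$ are sign-constrained, and $(A\tran y_0+c)_i\ne0$ for each of them.
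\item Only coordinates of $y$ are sign-constrained, and $(Ax_0-b)_i\ne0$ for each of them.
\end{enumerate}
Fix $\sigma_0,\tau_0>0$, and let $(\sigma,\tau)=\eta(\sigma_0,\tau_0)$ with $\eta$ in $\mathcal I=\{\eta>0\mid\eta^2\sigma_0\tau_0\norm A^2<1\}$. There is a countable set $\mathcal E\subset\mathcal I$ with the following properties.
\begin{enumerate}
\item For $\eta\in\mathcal I\setminus\mathcal E$, the final pattern is the optimal partition of the nearest consistent problem.
\item If the problem is consistent, then $\mathcal E$ meets every compact subinterval of $\mathcal I$ in a finite set, and for $\eta\in\mathcal I\setminus\mathcal E$ the iterates converge to a strictly complementary solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the set of $\eta$ for which the final pattern contains a zero. For $\eta\notin\mathcal E$, the assertions about the pattern and the limit follow from Proposition~\ref{p:final}.

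We show that for fixed $k\ge1$ and $i\in I$, only finitely many $\eta$ give $u_{k,i}=0$. Assume (b). Replace each projection before iteration $k$ by a linear map that sets a prescribed subset of the $I$-coordinates to zero. There are finitely many such prescriptions, and for every $\eta$ one of them reproduces the true iterates. Under a fixed prescription the iterates are polynomials in $\eta$. Since $x$ is never projected, $x_l=x_0+O(\eta)$.

Let $l_0<k$ be the last iteration at which coordinate $i$ is set to zero, with $l_0=0$ if there is none. Then
\[
u_{k,i}=y_{l_0,i}+\eta\tau_0\sum_{l=l_0+1}^{k}\big(A(2x_l-x_{l-1})-b\big)_i ,
\]
where $y_{l_0,i}$ is the constant $0$ or $y_{0,i}$. The coefficient of $\eta$ is $\tau_0(k-l_0)(Ax_0-b)_i\ne0$, so this polynomial has finitely many roots. Under (a) the same argument gives the coefficient $-\sigma_0(k-l_0)(A\tran y_0+c)_i\ne0$. Taking the union over $k$ and $i$ shows that $\mathcal E$ is countable.

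Now let the problem be consistent and let $\eta$ range over a compact subinterval of $\mathcal I$. The normalized matrix is $\eta$ times a fixed matrix. So the spaces $L_B$ and the spans in (A3) do not depend on $\eta$, and one $\chi$ is admissible throughout. Moreover $D$ is bounded, and $\nu$ is a fixed multiple of $\sqrt\eta$ or is infinite. By Theorem~\ref{t:ident}(ii) there is a single $k$ at which the pattern is final for all these $\eta$. Hence only finitely many of them lie in $\mathcal E$.
\end{proof}

\begin{corollary}\label{c:sc}
In the setting of Corollary~\ref{c:int}, suppose that the problem is in standard form, that $z_0=0$, and that $c$ has no zero entry. For all but finitely many $\eta$ in the stated range, after $(N\Delta)^{O(1)}U^2$ iterations the support of $x_k$ is exactly the set of variables that are positive in some optimal solution.
\end{corollary}
\begin{proof}
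Combine Corollary~\ref{c:int} and Theorem~\ref{t:sc}.
\end{proof}

\begin{remark}
\rm We comment on the scope of Theorem~\ref{t:sc}.
\begin{enumerate}
\item Corollary~\ref{c:sc} applies, with $\Delta=1$, to feasible transportation problems with integer data and nonzero costs, however degenerate they are.
\item Degenerate limits are reported to be common in computations \cite{LY}. Theorem~\ref{t:sc} gives no lower bound on the margin, which may lie below any numerical tolerance. Also, (a) fails at $z_0=0$ as soon as a nonnegative variable has zero cost.
\item The sign constraints must be confined to one block. Minimize $0$ subject to $x\le1$ and $x\ge0$, with both $x$ and $y$ projected, starting from $(x_0,y_0)=(0,1)$. Both initial slacks are nonzero. For all step sizes the orbit ends at $(0,0)$, which is not strictly complementary.
\end{enumerate}
\end{remark}

\section{Conclusion}

Every PDHG orbit of \eqref{LP} is a concatenation of affine pieces whose number is bounded in terms of the scaled constraint matrix alone. The cost, the right-hand side and the starting point can make the pieces arbitrarily long, but not arbitrarily numerous. The same analysis removes the margin from the identification time and shows that, in standard and inequality form, the last piece generically displays the optimal partition. We do not know whether the factor $2^{O(p^2)}$ can be replaced by a polynomial when $A$ is totally unimodular. The proofs use fixed step sizes and projection onto a cone, so they do not cover restarts, adaptive steps, or two-sided bounds enforced by projection.

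\appendix
\section{Proofs for Section~\ref{sec:static}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{l:chi}]
Put $\eta=\sqrt{\sigma\tau}$. Since $1\le\norm A\le N\Delta$, we have $1/(4N\Delta)\le\eta<1$. Condition (A1) is clear.

A submatrix of $A$ of rank $r\ge1$ contains a nonsingular $r\times r$ submatrix, whose inverse has entries at most $\Delta$ in absolute value. By interlacing, its nonzero singular values are at least $1/(N\Delta)$. The nonzero singular values of a submatrix of $S$ are those of two submatrices of $\eta A$. So (A2) holds once $\chi\ge4N^2\Delta^2$.

For (A3), write $G=\eta G_0$ with $G_0$ integral. Let $W$ be the integer matrix with rows $e_i\tran G_0^j$, for $i\in I'$ and $0\le j<N$. Its row space is the span in (A3), and $\norm W\le N(N\Delta)^N$. The product of the squares of its nonzero singular values is, up to sign, a coefficient of the characteristic polynomial of $W\tran W$, and so is at least $1$. Hence the least of them is at least $(N\Delta)^{-O(N^2)}$. Restoring the factors $\eta^j$ and passing to the maximum norm costs at most $N(4N\Delta)^N$. So (A3) holds once $\chi$ exceeds a constant multiple of $N^2\log(N\Delta)$.
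\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:obs}]
Let $R=(M+S)^{-1}M$ and $Q=2R-\Id$. Both preserve $V$. From $M(z-Rz)=SRz$ we see that $z-Rz$ and $Rz$ are $M$-orthogonal. Hence $\norm{Rz}_M\le\norm z_M=\norm{Qz}_M$. In blocks, $(x',y')=R(x,y)$ means
\[
x-x'=A\tran y,\qquad y-y'=-A(2x'-x).
\]
Thus $a\tran SQ=a\tran(\Id-R)Q$ if $a$ is supported in the $x$-block, and $a\tran SQ=a\tran(\Id-R)$ if $a$ is supported in the $y$-block. Each row vector $e_i\tran S^j$ is supported in one block, and $Q$ commutes with $R$. By induction on $j$, for $0\le j<\chi$ we get
\[
e_i\tran S^jQ^\chi=e_i\tran\Phi_{ij}(R),
\]
where $\Phi_{ij}$ is a product of $\chi$ factors from $\{1-t,\ 2t-1,\ (1-t)(2t-1)\}$. This polynomial has degree at most $2\chi$, and the absolute values of its coefficients sum to at most $6^\chi$. Applying (A3) to $Q^\chi d_{k+1}\in V$ gives
\begin{equation}\label{obs}
\delta_{k+1}=\norm{Q^\chi d_{k+1}}_M\le\sqrt2\,(6e)^\chi\max_{0\le j\le2\chi}\norm{(R^jd_{k+1})_I}.
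\end{equation}

Let $\mu$ be the maximum in the statement of the lemma. By Lemma~\ref{l:basic}(i),
\[
d_{l+1}=Rd_l+(M+S)^{-1}(s_{l+1}-s_l).
\]
If $(M+S)h=w$, then $\norm h_M^2=\scal hw$, so $\norm h_M\le\sqrt\chi\norm w$. Since $\norm{s_l}\le\norm{u_l}$, it follows that $\norm{d_{k+1+j}-R^jd_{k+1}}\le2j\chi\mu$ for $0\le j\le2\chi$. Also $\norm{(d_{k+1+j})_I}\le2\mu$. The maximum in \eqref{obs} is therefore at most $5\chi^2\mu$. Finally, $5\sqrt2\chi^2(6e)^\chi\le20^\chi$ for $\chi\ge100$.
\end{proof}

\section{Proof of Example~\ref{ex}}\label{app:B}

(i): The matrix is $\eta(1,1)$, so (A1)--(A3) hold with $\chi=O(1/\eta)$. Put $\gamma=10\eta^2$ and let $\eta$ be small. The origin is a fixed point, so $\norm{z_k}_M\le1$. Also $\delta_k\le\delta_1=\eta$. Pairing \eqref{rec} with $z_k$ gives
\[
\norm{z_{k-1}}_M^2-\norm{z_k}_M^2=\delta_k^2+2\gamma\xi_k\le25\eta^2 .
\]
Hence $\norm{z_k}_M^2\ge\frac12$ for $k\le1/(50\eta^2)$. It suffices to show that during this period $\xi_k$ stays zero, or stays positive, for only $O(1/\eta)$ consecutive iterations.

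While $\xi$ stays zero, $(\zeta,y)$ is multiplied at each iteration by $\left(\begin{smallmatrix}1&-\eta\\\eta&1-2\eta^2\end{smallmatrix}\right)$, which is within $O(\eta^2)$ of the rotation by $\eta$. So $y\le-\frac12$ occurs within $7/\eta$ iterations. The next value of $\xi$ is then at least $\eta/2-\gamma>0$.

Suppose next that $\xi_k=0$ and that $\xi_{k+j}>0$ for $1\le j\le5/\eta$. Let $\varphi=\arcsin(\sqrt2\eta)$. On this interval, $\theta_j=\xi_{k+j}+\zeta_{k+j}$ satisfies a linear recurrence with characteristic roots $e^{\pm\mathrm i\varphi}\cos\varphi$. Thus
\[
\theta_j=\alpha\cos^j\varphi\,\cos(j\varphi+\varphi_0),
\]
where $\alpha\ge0$ and $\alpha^2=\zeta_k^2+2y_k^2+o(1)\le4$. Meanwhile $\xi-\zeta$ decreases by $\gamma$ at each iteration, so $2\xi_{k+j}=\theta_j-\theta_0-j\gamma$. Some $j$ in the interval has $\cos(j\varphi+\varphi_0)\le-\cos\varphi$. For this $j$,
\[
2\xi_{k+j}\le\alpha(1-\cos^{j+1}\varphi)-j\gamma\le4(j+1)\eta^2-10j\eta^2<0,
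\]
a contradiction.

(ii): If $z_{k+1}=0$, the updates give $\zeta_k=y_k/2$, $y_k=(\xi_k+\zeta_k)/2$ and $0\le\xi_k\le y_k/2$, which force $z_k=0$. So no iterate is zero.

Suppose that $\xi_k=0$ for all large $k$. Then $y_k\ge0$ for all large $k$. But $(\zeta_k,y_k)\ne0$ is then propagated by the matrix displayed in (i), whose eigenvalues are nonreal. So $y_k$ takes negative values infinitely often, a contradiction.

Suppose instead that there is a last $k_0$ with $\xi_{k_0}=0$. From then on $\xi^+=\xi/2-y/4$, and $(\zeta,y)\ne0$ is propagated by $\left(\begin{smallmatrix}1&-1/2\\1/2&1/4\end{smallmatrix}\right)$. The eigenvalues of this matrix are $2^{-1/2}e^{\pm\mathrm i\varphi}$ with $0<\varphi<\pi/2$. Hence $\xi_k=\alpha2^{-k/2}\cos(k\varphi+\varphi_0)+O(2^{-k})$ with $\alpha\ne0$. This is negative for infinitely many $k$, again a contradiction. \qed

\end{document}
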